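# Burer–Monteiro Gradient Ascent Solves Sparse Random Max-Cut Relaxations in a Size-Independent Number of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large semidefinite programs (SDPs) of Max-Cut type are commonly solved by gradient ascent on a low-rank factorization, started at a random point. The available global rates need Hessian information or injected noise, and they grow with the number $n$ of variables. We show that the unmodified method needs neither on sparse random instances. With rank and number of steps both $O(\varepsilon^{-1}\log(1/\varepsilon))$, it comes within $\varepsilon n$ of the SDP optimum in expectation. This holds for Erdős–Rényi graphs of any fixed average degree with symmetric random weights, for other locally tree-like graphs with such weights, and for unweighted Max-Cut on random regular graphs. The number of steps is tight up to the logarithm. For arbitrary weights on a sparse, locally tree-like graph, we identify the value that the method approaches in bounded time: it is the SDP value of the same instance with its signs randomized.

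## 1 INTRODUCTION

The Max-Cut SDP (Goemans and Williamson, 1995) is a basic tool for clustering, synchronization, and inference in graphical models. At scale, it is usually solved by the method of Burer and Monteiro (2003). One assigns a random unit vector in $\mathbb R^k$ to each variable and runs a local ascent on the resulting non-convex objective. On large random instances, this works well even for small $k$ (Javanmard et al., 2016; Mei et al., 2017).

The theory of this method mostly concerns its landscape, and a benign landscape does not make the dynamics fast. Randomly initialized gradient methods avoid strict saddles in the limit (Lee et al., 2019), but they can take exponential time to do so (Du et al., 2017). This leaves a basic question open: *how many steps does plain gradient ascent need on a sparse random instance?*

Mei et al. (2017) come closest to an answer. They prove that every local maximizer at rank $k$ is within an $O(1/k)$ fraction of the objective's range from the optimum. For bounded degrees and weights, they reach this guarantee up to $\varepsilon n$ in $O(n/\varepsilon^2)$ steps of a trust-region method that computes Hessian eigenvectors. We know of no global rate for plain gradient ascent on sparse random instances without a planted signal.

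Here, we prove such a rate, and it does not depend on $n$. After $T$ steps at any rank $k\ge 2T+2$, the expected error per vertex is $O(\log T/T)+o(1)$ as $n\to\infty$. The result covers sparse, locally tree-like graphs with random signs, as well as unweighted random regular graphs. On regular graphs at large rank, the error is of order $1/T$.

The proof does not analyze saddle points. Instead, it turns the normalization constants of the iteration into a nearly feasible solution of the dual SDP. The main observation is that, on a tree-like neighborhood, the Jacobian of an iterate with respect to the initialization is a sum over walks whose traces cannot cancel. Gaussian integration by parts bounds this sum, and the bound forces dual feasibility.

One natural case is not fully resolved. For *unweighted* Erdős–Rényi graphs, we prove convergence at the same rate to the SDP value of the randomly signed graph. We do not prove that this equals the SDP value of the unsigned graph.

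*Overall, on sparse instances with random signs, random initialization alone makes the Burer–Monteiro method a linear-time approximation scheme for the SDP.*

### 1.1 Additional related work

**Landscapes.** For generic costs and $k(k+1)/2>n$, all second-order critical points are optimal (Boumal et al., 2016). For worst-case costs, spurious local optima persist at much larger ranks (O'Carroll et al., 2022).

**Convergence guarantees.** Wang et al. (2017) prove asymptotic convergence of a coordinate method from random initialization. Erdogdu et al. (2022) give rates to stationarity and obtain global guarantees by adding second-order steps. Cifuentes and Moitra (2022) prove polynomial bounds for smoothed instances. Perturbed gradient methods (Jin et al., 2017; Criscitiello and Boumal, 2019) and Langevin dynamics (Li and Erdogdu, 2023) inject noise, and their bounds depend on $n$. Convex methods run in nearly linear time (Arora and Kale, 2007; Lee and Padmanabhan, 2020). The latter work takes time $\tilde O(m/\varepsilon^{3.5})$ for $m$ edges.

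**SDP values of random instances.** Montanari and Sen (2016) determine the value on random regular graphs, and Musipatla et al. (2022) do so on randomly signed lifts. Fan and Montanari (2017) ask whether local algorithms can solve SDPs on a large class of random graphs. For the bisection SDP on Erdős–Rényi graphs, they construct one with ratio at least $8/9$. These works use solutions designed for the model, not the output of gradient ascent. Mohanty et al. (2020) bound the spectrum of random signings of regular graphs. Our Lemma 10 is a counterpart for the SDP value of irregular weighted graphs.

**Graph neural networks.** A gradient step is a message-passing layer with linear aggregation and normalization. Yau et al. (2024) use such layers to build polynomial-size networks for SDP relaxations. Qian and Morris (2026) study the expressive power needed to represent SDP solutions.

## 2 BACKGROUND

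**Notation.** Let $C$ be a real symmetric $n\times n$ matrix with zero diagonal. Its graph $G(C)$ has an edge $uv$ whenever $C_{uv}\ne0$, and $d_u:=\sum_v|C_{uv}|$. We write $|C|$ for the entrywise absolute value and $C[W]$ for a principal submatrix. Norms are Euclidean for vectors and spectral for matrices.

Let $\mathcal N_R(u)$ be the set of vertices within distance $R$ of $u$. We call $u$ *$R$-tree-like* if $\mathcal N_R(u)$ induces a tree. The fraction of vertices that are not $R$-tree-like is denoted by $\beta_R$. It is non-decreasing in $R$.

**The SDP and its factorization.** For any symmetric matrix $Q$, define
$$\mathrm{SDP}(Q):=\max\{\langle Q,X\rangle : X\succeq0,\ X_{uu}=1\text{ for all }u\}.$$
Up to an affine change of the objective, the Max-Cut relaxation with weight matrix $w$ is the case $C=-w$. The rank-$k$ factorization maximizes
$$F(x):=\sum_{u,v}C_{uv}\langle x_u,x_v\rangle$$
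over unit vectors $x_u\in\mathbb R^k$. We always have $F(x)\le \mathrm{SDP}(C)$.

> **Algorithm 1: Burer–Monteiro gradient ascent**
>
> **Input:** a matrix $C$, a rank $k$, and numbers $s_u>d_u$.
>
> 1. Draw independent uniform unit vectors $x_u^{(0)}\in\mathbb R^k$.
> 2. For $t=1,2,\dots$ and all $u$ in parallel, set
> $$z_u^{(t)}:=\Big\|s_ux_u^{(t-1)}+\sum_vC_{uv}x_v^{(t-1)}\Big\|,\qquad x_u^{(t)}:=\frac{s_ux_u^{(t-1)}+\sum_vC_{uv}x_v^{(t-1)}}{z_u^{(t)}}.$$

This is projected gradient ascent with step size $1/(2s_u)$ at vertex $u$. For bounded degrees and weights, one can use a single constant step size. Otherwise, $s_u=d_u+1$ is a convenient choice. We put
$$S:=\mathrm{diag}(s),\qquad B:=S+C,\qquad \bar s:=\Big(\frac1n\sum_us_u^2\Big)^{1/2}.$$
The triangle and Cauchy–Schwarz inequalities give, for $t\geq 1$ and every vertex set $W$,
$$0<s_u-d_u\le z_u^{(t)}\le s_u+d_u,\qquad \sum_{u\in W}d_u\le\sum_{u\in W}s_u\le\bar s\sqrt{n|W|}.\tag{1}$$

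**Random signs.** Given signs $\sigma_e\in\{\pm1\}$ on the edges, $Q^\sigma$ is obtained from $Q$ by multiplying each off-diagonal entry $Q_{uv}$ by $\sigma_{uv}$. For independent uniform signs, define
$$V(C):=\mathbb E_\sigma\,\mathrm{SDP}(C^\sigma).$$
If $W$ induces a tree, then $\sigma_{uv}=\chi_u\chi_v$ on its edges for some $\chi\in\{\pm1\}^W$. Hence
$$Q^\sigma[W]=\mathrm{diag}(\chi)\,Q[W]\,\mathrm{diag}(\chi).\tag{2}$$

## 3 SIZE-INDEPENDENT CONVERGENCE

**Theoretical results.** Our main theorem concerns a fixed matrix $C$, so its expectation is over the initialization only. All proofs are in Appendix A.

**Theorem 1.** For all integers $T,M\ge1$, there is a radius $R=R(T,M)$ with the following property. Let $G(C)$ have at most $Mn$ edges. For every rank $k\ge2T+2$ and every $t\ge T$, Algorithm 1 satisfies
$$\mathbb E\,F(x^{(t)})\ \ge\ V(C)-\Big(\frac{16\ln(T+1)}{T}+3\sqrt{\beta_R}\Big)\bar s\,n.$$

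In bounded time, the algorithm cannot do better than $V(C)$.

**Proposition 2.** For every $C$, $k$, and $t$, we have $\mathbb E\,F(x^{(t)})\le V(C)+2\sqrt{\beta_{t+1}}\,\bar s\,n$.

If the signs of the input are themselves random, then $V(C)$ has the same expectation as $\mathrm{SDP}(C)$.

**Corollary 3.** Let $C_n$ be random $n\times n$ instances whose law is unchanged by multiplying the edges by independent uniform signs. Assume that:

- for some $M$, the graph has at most $Mn$ edges with probability tending to one;
- $\mathbb E\beta_R\to0$ for every fixed $R$;
- $\mathbb E\bar s^2\le s_*^2$ for a constant $s_*$.

Then, for every $T\ge 1$ and all ranks $k_n\ge2T+2$,
$$\limsup_{n\to\infty}\frac1n\,\mathbb E\big[\mathrm{SDP}(C_n)-F(x^{(T)})\big]\le\frac{16\,s_*\ln(T+1)}{T}.$$

With $s_u=d_u+1$, the assumptions hold for Erdős–Rényi graphs $G(n,d/n)$, sparse block models, and random regular graphs, each with i.i.d. symmetric weights of finite variance. For $G(n,d/n)$ with $\pm1$ weights, we may take $s_*=d+2$.

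The rate cannot be improved beyond the logarithm.

**Proposition 4.** Fix $d\ge3$ and $s>d$, and let $\rho:=2\sqrt{d-1}$. Let $C_n$ be possibly random $d$-regular instances with arbitrary $\pm1$ weights and $\mathbb E\beta_R\to0$ for all $R$. Then $\mathbb EV(C_n)/n\to\rho$. Moreover, if $s_u=s$ and $k_n\to\infty$, then
$$\lim_{n\to\infty}\frac1n\mathbb E\,F(x^{(T)})=\rho-\frac{3(s+\rho)}{4T}+o(1/T)\qquad\text{as }T\to\infty.$$

On random regular graphs, random signs are not needed.

**Corollary 5.** Let $A_n$ be the adjacency matrix of a uniformly random $d$-regular graph, with $d\ge3$. The conclusion of Corollary 3 holds for $C_n=-A_n$ and $s_u=s_*>d$.

**Implications.** In these models, expected error $\varepsilon n$ is reached for all large $n$ with $T,k=O(\varepsilon^{-1}\log(1/\varepsilon))$. This takes $O(n\,\varepsilon^{-2}\log^2(1/\varepsilon))$ arithmetic operations. Since the error is nonnegative, Markov's inequality also gives bounds in probability. Up to a logarithm, the rank is the one at which Mei et al. (2017) control the local maximizers. Equivalently, an untrained message-passing network with random node features solves the SDP with depth and width $O(\varepsilon^{-1}\log(1/\varepsilon))$.

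Theorem 1 and Proposition 2 also give an exact criterion. Consider any sequence with $O(n)$ edges, bounded $\bar s$, and $\beta_R\to0$ for all $R$. Every fixed accuracy per vertex is attainable in a bounded number of steps if and only if $\mathrm{SDP}(C_n)=V(C_n)+o(n)$. This can fail. For Max-Cut on bipartite $d$-regular graphs of growing girth, the two values are $dn$ and $(\rho+o(1))n$.

## 4 FROM ITERATES TO DUAL CERTIFICATES

We now define the certificate used in the proof. Fix $C$ and $T$, and set
$$\zeta_u^{(t)}:=\exp\mathbb E\ln z_u^{(t)},\qquad \bar\zeta_u:=\Big(\prod_{t=1}^T\zeta_u^{(t)}\Big)^{1/T},\qquad \lambda:=(T+1)^{4/T}.$$
Let $Z_t:=\mathrm{diag}(\zeta^{(t)})$ and $\bar Z:=\mathrm{diag}(\bar\zeta)$. Define the deterministic matrices
$$Y:=Z_T^{-1}|B|\cdots Z_1^{-1}|B|,\qquad D:=\lambda\bar Z-S.\tag{3}$$
The diagonal matrix $D$ is our candidate dual solution.

**Value.** The trace of $D$ is at most $\mathbb EF(x^{(T)})+2(\lambda-1)\bar s n$ (Lemma 6).

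**Feasibility on trees.** The rows of $Y$ at tree-like vertices have norm at most $2$ (Lemma 7). If $D-|C|$ had a negative direction on a subtree, then $Y$ would have spectral norm above $\lambda^T$ there. After a few vertices are removed, these two facts are incompatible (Lemma 8). This step combines a variational argument of the type used by Friedland and Karlin (1975) with the decomposition behind Haagerup's (1979) inequality for free groups.

**From trees to graphs.** With random signs, feasibility on subtrees bounds the SDP value of the whole graph (Lemma 10). We reveal a very noisy copy of an optimal solution, which leaves the signs almost uniform. Weak side observations are used for a related decoupling purpose by Montanari (2008).

## 5 CONCLUSION

Randomly initialized Burer–Monteiro gradient ascent solves the Max-Cut SDP on sparse, randomly signed, locally tree-like graphs at rate $O(\log T/T)$, with rank $O(T)$ and no dependence on the graph size. The same holds on unweighted random regular graphs. It remains open whether the logarithm can be removed, and whether $\mathrm{SDP}(-A)=V(-A)+o(n)$ for unweighted Erdős–Rényi graphs. By the criterion in Section 3, that identity is equivalent to size-independent convergence on those graphs.

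## References

- S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.
- N. Boumal, V. Voroninski, and A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.
- S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.
- D. Cifuentes and A. Moitra. Polynomial time guarantees for the Burer–Monteiro method. *NeurIPS*, 2022.
- C. Criscitiello and N. Boumal. Efficiently escaping saddle points on manifolds. *NeurIPS*, 2019.
- L. Cugliandolo and D. Dean. Full dynamical solution for a spherical spin-glass model. *J. Phys. A*, 1995.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
- M. Erdogdu, A. Ozdaglar, P. Parrilo, and N. Vanli. Convergence rate of block-coordinate maximization Burer–Monteiro method for solving large SDPs. *Math. Program.*, 2022.
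- Z. Fan and A. Montanari. How well do local algorithms solve semidefinite programs? *STOC*, 2017.
- S. Friedland and S. Karlin. Some inequalities for the spectral radius of non-negative matrices and applications. *Duke Math. J.*, 1975.
- J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. AMS*, 2008.
- M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.
- U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.*, 1979.
- A. Javanmard, A. Montanari, and F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. *PNAS*, 2016.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
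- Y. T. Lee and S. Padmanabhan. An $\tilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. *COLT*, 2020.
- M. Li and M. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. *Bernoulli*, 2023.
- B. McKay. The expected eigenvalue distribution of a large regular graph. *Linear Algebra Appl.*, 1981.
- S. Mei, T. Misiakiewicz, A. Montanari, and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
- S. Mohanty, R. O'Donnell, and P. Paredes. Explicit near-Ramanujan graphs of every degree. *STOC*, 2020.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. *STOC*, 2016.
- A. Musipatla, R. O'Donnell, T. Schramm, and X. Wu. The SDP value of random 2CSPs. *ICALP*, 2022.
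- L. O'Carroll, V. Srinivas, and A. Vijayaraghavan. The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound. *NeurIPS*, 2022.
- C. Qian and C. Morris. On the expressive power of GNNs to solve linear SDPs. arXiv:2604.27786, 2026.
- P.-W. Wang, W.-C. Chang, and J. Z. Kolter. The Mixing method: low-rank coordinate descent for semidefinite programming with diagonal constraints. arXiv:1706.00476, 2017.
- M. Yau, N. Karalias, E. Lu, J. Xu, and S. Jegelka. Are graph neural networks optimal approximation algorithms? *NeurIPS*, 2024.

## A Omitted proofs

We first prove five lemmas and then derive the results of Section 3. Throughout, a *walk* may stay at its current vertex in any step.

**Lemma 6.** The sequence $F(x^{(t)})$ is non-decreasing, and
$$\sum_u(\bar\zeta_u-s_u)\le\mathbb EF(x^{(T)}).$$

*Proof.* The matrix $B$ is diagonally dominant, so the form $[x,y]:=\sum_{u,v}B_{uv}\langle x_u,y_v\rangle$ is positive semidefinite. Let $x=x^{(t-1)}$ and $y=x^{(t)}$. By the update rule, $[y,x]=\sum_uz_u^{(t)}$. Cauchy–Schwarz at each vertex gives $[x,x]\le[y,x]$. Therefore
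$$2[y,x]\le[x,x]+[y,y]\le[y,x]+[y,y].$$
For unit vectors, $[x,x]=F(x)+\sum_us_u$. We obtain
$$F(x^{(t-1)})\le\sum_u(z_u^{(t)}-s_u)\le F(x^{(t)}).$$
Finally, Jensen's inequality gives $\bar\zeta_u\le T^{-1}\sum_{t=1}^T\mathbb Ez_u^{(t)}$. ∎

**Lemma 7.** If $k\ge2T+2$ and $u$ is $T$-tree-like, then $\sum_aY_{ua}^2\le4$.

*Proof.* Write $x_a^{(0)}=g_a/\|g_a\|$ with independent standard Gaussian vectors $g_a\in\mathbb R^k$. Let $P_v^{(t)}:=I-x_v^{(t)}(x_v^{(t)})^\top$. The derivative of $y\mapsto y/\|y\|$ is the projection onto $y^\perp$ divided by $\|y\|$. By the chain rule,
$$\frac{\partial x_u^{(T)}}{\partial g_a}=\sum_{a=v_0,\dots,v_T=u}\frac1{\|g_a\|}\Big(\prod_{t=1}^T\frac{B_{v_tv_{t-1}}}{z_{v_t}^{(t)}}\Big)P_{v_T}^{(T)}\cdots P_{v_0}^{(0)}.\tag{4}$$
We bound the trace of (4) in three steps.

- **Signs.** Every contributing walk lies in the tree $\mathcal N_T(u)$. It uses each edge of the path from $a$ to $u$ an odd number of times, and every other edge an even number of times. The diagonal of $B$ is positive. Thus all nonzero scalar coefficients in (4) have a common sign $\chi_a$.

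- **Projections.** If $\|\Pi\|\le1$ and $x$ is a unit vector, then $\mathrm{tr}((I-xx^\top)\Pi)=\mathrm{tr}\,\Pi-x^\top\Pi x\ge\mathrm{tr}\,\Pi-1$. By induction, each product of projections in (4) has trace at least $k-T-1\ge k/2$.

- **Normalizers.** Jensen's inequality, which requires no independence, and $\mathbb E\ln\|g_a\|\le\ln\sqrt k$ give
$$\mathbb E\Big[\frac1{\|g_a\|}\prod_{t=1}^T\frac1{z_{v_t}^{(t)}}\Big]\ge\frac1{\sqrt k}\prod_{t=1}^T\frac1{\zeta_{v_t}^{(t)}}.$$

As a function of $g_a$, the vector $x_u^{(T)}$ is bounded and smooth away from $0$. By (1), its derivative is $O(1/\|g_a\|)$, which is integrable because $k\ge2$. Gaussian integration by parts therefore applies. Summing over walks and using (3), we get
$$\chi_a\,\mathbb E\langle x_u^{(T)},g_a\rangle=\chi_a\,\mathbb E\,\mathrm{tr}\frac{\partial x_u^{(T)}}{\partial g_a}\ge\frac{\sqrt k}2Y_{ua}.$$
Multiply by the deterministic number $Y_{ua}\ge0$ and sum over $a\in\mathcal N_T(u)$. Since $x_u^{(T)}$ is a unit vector,
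$$\frac{\sqrt k}2\sum_aY_{ua}^2\le\mathbb E\Big\|\sum_a\chi_aY_{ua}g_a\Big\|\le\sqrt k\,\Big(\sum_aY_{ua}^2\Big)^{1/2}.$$
This proves the claim. ∎

**Lemma 8.** Let $T\ge3$ and $k\ge2T+2$. There is a set $U$, obtained from the $T$-tree-like vertices by removing at most $n/(T+1)^2$ of them, such that $(D-|C|)[W]\succeq0$ for every $W\subseteq U$ that induces a tree. In particular, $D_{uu}\ge0$ for $u\in U$.

*Proof.* For a $T$-tree-like vertex $u$ and $v\in\mathcal N_T(u)$, let $[u,v]$ be the path from $u$ to $v$ in the tree $\mathcal N_T(u)$. Summing over all such pairs, define
$$\mathrm{load}(c):=\sum_{(u,v):\,c\in[u,v]}Y_{uv}^2.$$
Each path has at most $T+1$ vertices, so Lemma 7 gives $\sum_c\mathrm{load}(c)\le4(T+1)n$. Let $U$ consist of the $T$-tree-like vertices with load at most $4(T+1)^3$. At most $n/(T+1)^2$ vertices exceed this load.

Fix $W\subseteq U$ inducing a tree. Let $Y_W$ be the product in (3) with every factor restricted to $W$. Then $0\le Y_W\le Y[W]$ entrywise.

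*Upper bound on $\|Y_W\|$.* Root the tree $W$ arbitrarily. If $(Y_W)_{uv}\ne0$, the path from $u$ to $v$ in $W$ has length at most $T$, so it equals $[u,v]$. It contains the lowest common ancestor $c$ of $u$ and $v$.

Split $Y_W$ into at most $(T+1)^2$ matrices according to the distances $(i,j)$ from $u$ and $v$ to $c$. For fixed $(i,j)$, the row index determines $c$, and so does the column index. The corresponding matrix is therefore a direct sum of blocks indexed by $c$. Each block has Frobenius norm at most $\sqrt{\mathrm{load}(c)}$. Hence
$$\|Y_W\|\le2(T+1)^{7/2}\le(T+1)^4=\lambda^T.\tag{5}$$

*Lower bound on $\|Y_W\|$.* Let $J:=(\bar Z^{-1/2}|B|\bar Z^{-1/2})[W]$, with Perron eigenvalue $\mu$ and positive unit eigenvector $\phi$. Give a walk $(v_0,\dots,v_T)$ in $W$ the probability
$$\mu^{-T}\phi_{v_0}\phi_{v_T}\prod_{t=1}^TJ_{v_{t-1}v_t}.$$
Since $J\phi=\mu\phi$, these probabilities sum to one, and each $v_t$ has distribution $(\phi_v^2)_{v\in W}$. Expanding $Y_W$ over walks and applying Jensen's inequality yields
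$$\phi^\top Y_W\phi=\mu^T\,\mathbb E_{\rm walk}\prod_{t=1}^T\frac{(\bar\zeta_{v_{t-1}}\bar\zeta_{v_t})^{1/2}}{\zeta_{v_t}^{(t)}}\ge\mu^T\exp\Big(\sum_v\phi_v^2\Big[T\ln\bar\zeta_v-\sum_{t=1}^T\ln\zeta_v^{(t)}\Big]\Big)=\mu^T.$$
With (5), this gives $\mu\le\lambda$. Thus $(\lambda\bar Z-|B|)[W]\succeq0$, and $\lambda\bar Z-|B|=D-|C|$. The last assertion is the case $W=\{u\}$. ∎

For the next two lemmas, $Q$ is a symmetric $n\times n$ matrix with absolute row sums at most $1$. Its graph is defined by its off-diagonal entries. We write $\|p\|_{C^2}$ for the maximum of $|p|$, $|p'|$, and $|p''|$ on $[-2,2]$.

**Lemma 9.** Let $Q_e$ be $Q$ with the sign of edge $e$ reversed. There is an absolute constant $c_0$ such that, for every polynomial $p$ and every $x\in\mathbb R^n$,
$$\sum_e\|(p(Q_e)-p(Q))x\|^2\le c_0\|p\|_{C^2}^2\|x\|^2.$$

*Proof.* For $\psi\in\mathbb C^n$,
$$\sum_e\|(Q_e-Q)\psi\|^2=\sum_{e=uv}4Q_{uv}^2(|\psi_u|^2+|\psi_v|^2)\le4\|\psi\|^2.$$
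Duhamel's formula reads
$$e^{i\omega Q_e}-e^{i\omega Q}=i\omega\int_0^1e^{i(1-a)\omega Q_e}(Q_e-Q)e^{ia\omega Q}\,da.$$
The exponentials are unitary, so Minkowski's inequality gives
$$\Big(\sum_e\|(e^{i\omega Q_e}-e^{i\omega Q})x\|^2\Big)^{1/2}\le2|\omega|\,\|x\|.\tag{6}$$
Let $h$ be $p$ times a fixed smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Write $h(a)=\int\hat h(\omega)e^{i\omega a}d\omega$. By Cauchy–Schwarz and Plancherel,
$$\int|\omega\hat h(\omega)|\,d\omega\le\Big(\int\frac{d\omega}{1+\omega^2}\Big)^{1/2}\Big(\int(\omega^2+\omega^4)|\hat h(\omega)|^2d\omega\Big)^{1/2}=O(\|p\|_{C^2}).$$
The spectra of $Q$ and $Q_e$ lie in $[-1,1]$, where $h=p$. Integrating (6) against $|\hat h|$ proves the claim. ∎

**Lemma 10.** For every $\Delta$ and $\varepsilon\in(0,1)$, there is an $\ell$ with the following property. Suppose that the graph of $Q$ has maximum degree at most $\Delta$, that all its vertices are $\ell$-tree-like, and that $Q[W]\preceq0$ whenever $W$ induces a tree. Then $\mathbb E_\sigma\mathrm{SDP}(Q^\sigma)\le\varepsilon n$.

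*Proof.* Let $\eta:=\varepsilon/5$. Fix a smooth $f:\mathbb R\to[0,1]$ with $f=0$ on $(-\infty,0]$ and $f=1$ on $[\eta,\infty)$. Put $\Gamma:=c_0(\|f\|_{C^2}+1)^2$.

We use an integer $L$, a noise level $\tau$, and a tolerance $\delta\le\eta$. They are chosen in Step 3 and depend only on $\Delta$ and $\varepsilon$. Take a polynomial $p$ with $\|p-f\|_{C^2}\le\delta$. Set $\ell:=\max(L,\deg p)$ and $K:=(\Delta+1)^L$, so that every ball of radius $L$ has at most $K$ vertices.

*Step 1: a noisy solution reveals little about the signs.* Draw uniform signs $\sigma(0)$, and let $X$ be an optimal solution for $Q^{\sigma(0)}$. Given $\sigma(0)$, draw $x\sim N(0,X)$. Each $x_v$ is a standard Gaussian. Let $y:=x+\tau g$ for an independent standard Gaussian vector $g\in\mathbb R^n$. The mutual information satisfies
$$I(\sigma(0);y)\le I(x;y)\le\mathbb E\,\mathrm{KL}\big(N(x,\tau^2I)\,\big\|\,N(0,\tau^2I)\big)=\frac n{2\tau^2}.$$

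Now let each sign flip at rate one, independently of everything else, giving signs $\sigma(a)$ at time $a$. Let $P_a$ be the law of $(\sigma(a),y)$, and let $P_a^e$ be its image under reversing edge $e$. Let $h_a$ and $h_a^e$ be their densities with respect to the product $\nu$ of the uniform law and the law of $y$. Then $\partial_ah_a=\sum_e(h_a^e-h_a)$. Since $\nu$ is invariant under sign reversals,
$$\frac d{da}\mathrm{KL}(P_a\|\nu)=\sum_e\int(h_a^e-h_a)\ln h_a\,d\nu=-\sum_e\mathrm{KL}(P_a\|P_a^e).$$
We have $\mathrm{KL}(P_0\|\nu)=I(\sigma(0);y)$. Hence some $a\in(0,\eta]$ satisfies $\sum_e\mathrm{KL}(P_a\|P_a^e)\le n/(2\tau^2\eta)$.

Fix this $a$ and write $\sigma:=\sigma(a)$. Let $\theta_e$ be the total variation distance between $P_a$ and $P_a^e$. By the inequalities of Pinsker and Cauchy–Schwarz,
$$\sum_e\theta_e\le\frac{n\sqrt{\Delta/\eta}}\tau.\tag{7}$$
Moreover, $\mathbb E[\sigma_e\mid\sigma(0),x]=e^{-2a}\sigma_e(0)$ and $\sum_{u,v}|Q_{uv}X_{uv}|\le n$. Therefore
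$$\mathbb E\,\mathrm{SDP}(Q^{\sigma(0)})\le\mathbb E\langle x,Q^\sigma x\rangle+2\eta n.\tag{8}$$

*Step 2: splitting into branches.* Let $w:=p(Q^\sigma)x$, and fix a vertex $o$. Row $o$ of $p(Q^\sigma)$ is supported on the tree $\mathcal N_\ell(o)$ and agrees with row $o$ of $p(Q^\sigma[\mathcal N_\ell(o)])$. By the hypothesis and (2), $Q^\sigma[\mathcal N_\ell(o)]$ has its spectrum in $[-1,0]$, where $|p|\le\delta$. Consequently,
$$\sum_vp(Q^\sigma)_{ov}^2\le\delta^2,\qquad p(Q^\sigma)_{ov}=p(Q)_{ov}\prod_{e\in[o,v]}\sigma_e,\tag{9}$$
where $[o,v]$ is the path in that tree.

For $0\le r<L$, let $E_r(o)$ be the set of edges joining distance $r$ to distance $r+1$ from $o$. For $e\in E_r(o)$ and $\psi\in\mathbb R^n$, define
$$H_{o,e}(\psi):=\sum_{v:\,e\in[o,v]}p(Q^\sigma)_{ov}\psi_v=\tfrac12\big[\big(p(Q^\sigma)-p((Q^\sigma)_e)\big)\psi\big]_o.\tag{10}$$
The second equality follows from (9). We can write $w_o=\sum_{e\in E_r(o)}H_{o,e}(y)+\xi$, where
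$$\xi=\sum_{v\in\mathcal N_r(o)}p(Q^\sigma)_{ov}x_v-\tau\sum_{v\notin\mathcal N_r(o)}p(Q^\sigma)_{ov}g_v.$$
Since $g$ is independent of $(\sigma,x)$, the first part of (9) gives
$$\mathbb E\xi^2\le\delta^2(K+\tau^2),\qquad\sum_{e\in E_r(o)}\mathbb EH_{o,e}(y)^2\le\sum_{e\in E_r(o)}\mathbb EH_{o,e}(x)^2+\tau^2\delta^2.$$

With $y$ held fixed, reversing a subset of $E_r(o)$ negates exactly the corresponding terms $H_{o,e}(y)$. By the triangle inequality, it changes the law of $(\sigma,y)$ by at most $\sum_{e\in E_r(o)}\theta_e$ in total variation. Averaging over a uniformly random subset removes the cross terms, so
$$\mathbb E\min\Big\{\Big(\sum_{e\in E_r(o)}H_{o,e}(y)\Big)^2,1\Big\}\le\sum_{e\in E_r(o)}\big(\mathbb EH_{o,e}(y)^2+\theta_e\big).$$
Using $\min\{(b+\xi)^2,1\}\le2\min\{b^2,1\}+2\xi^2$, we conclude that
$$\mathbb E\min\{w_o^2,1\}\le2\sum_{e\in E_r(o)}\big(\mathbb EH_{o,e}(x)^2+\theta_e\big)+4\delta^2(K+\tau^2).\tag{11}$$

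*Step 3: averaging over distances.* Let $q:=n^{-1}\sum_o\mathbb E\min\{w_o^2,1\}$. For fixed $o$, the sets $E_r(o)$ are disjoint. Hence (10) and Lemma 9 give
$$\sum_o\sum_{r<L}\sum_{e\in E_r(o)}\mathbb EH_{o,e}(x)^2\le\Gamma n.$$
Each edge lies in $\bigcup_{r<L}E_r(o)$ for at most $K$ vertices $o$. Averaging (11) over $o$ and $r$ and using (7), we obtain
$$q\le\frac{2\Gamma}L+\frac{2K\sqrt{\Delta/\eta}}\tau+4\delta^2(K+\tau^2).$$
The constant $\Gamma$ depends only on $\eta$. Choose first $L$ large, then $\tau$ large, and then $\delta$ small, so that this bound implies $\sqrt q+2(3q)^{1/4}\le\eta$.

*Step 4: the SDP value.* For $b\in[-1,1]$, we have $b\le2\eta+p(b)$ and $|p(b)|\le2$. Thus
$$\mathbb E\langle x,Q^\sigma x\rangle\le2\eta n+\mathbb E\langle x,w\rangle,\qquad\mathbb E\|w\|^2\le4n.$$
The coordinates with $|w_o|\le1$ contribute at most $n\sqrt q$ to $\mathbb E\langle x,w\rangle$, by Cauchy–Schwarz. The expected number of other coordinates is at most $qn$. By Hölder's inequality and $\mathbb Ex_o^4=3$, they contribute at most
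$$(3n)^{1/4}(4n)^{1/2}(qn)^{1/4}=2(3q)^{1/4}n.$$
So $\mathbb E\langle x,w\rangle\le\eta n$, and (8) gives the bound $5\eta n=\varepsilon n$. ∎

We now prove the results of Section 3.

**Proof of Theorem 1.** Scaling $C$ and $s$ together does not change the iterates, so assume $\bar s=1$. By Lemma 6, it suffices to treat $t=T$.

If $4\ln(T+1)>T$, the claim follows from $V(C)-F(x)\le2\sum_ud_u\le2n$. Otherwise, $T\ge10$, and
$$\ln(T+1)\ge2,\qquad\lambda\le e,\qquad\lambda-1\le\frac{7\ln(T+1)}T.$$

Let $U$ be the set from Lemma 8. By (1), we have $s_u-d_u\le\bar\zeta_u\le2s_u$. Together with Lemma 6 and the second part of (1), this gives
$$\begin{aligned}\operatorname{tr}D[U]&\le\sum_u(\bar\zeta_u-s_u)+\sum_{u\notin U}d_u+2(\lambda-1)n\\&\le\mathbb EF(x^{(T)})+\Big(\frac1T+\sqrt{\beta_T}+\frac{14\ln(T+1)}T\Big)n.\end{aligned}\tag{12}$$

Choose an integer $\Delta$ with $(2M/\Delta+\Delta^{-2})^{1/2}\le1/(4T)$. Let $\ell$ be given by Lemma 10 for $\Delta$ and $\varepsilon=1/(12\Delta T)$, and set $R:=\max(T,\ell)$. This radius depends only on $T$ and $M$.

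Let $U'$ consist of the vertices $u\in U$ that are $R$-tree-like, have at most $\Delta$ neighbors, and satisfy $s_u\le\Delta$. The last two conditions exclude at most $(2M/\Delta+\Delta^{-2})n$ vertices. By (1),
$$\sum_{u\notin U'}d_u\le\Big(\frac1T+\sqrt{\beta_R}+\frac1{4T}\Big)n.\tag{13}$$

Set $Q:=(C-D)[U']/(6\Delta)$. For $u\in U'$, we have $D_{uu}\ge0$ and $d_u+D_{uu}\le2\lambda s_u\le6\Delta$. So the absolute row sums of $Q$ are at most $1$. Every vertex of its graph is $\ell$-tree-like. By Lemma 8 and (2), $Q[W]\preceq0$ whenever $W$ induces a tree. Lemma 10 now gives
$$6\Delta\,\mathbb E_\sigma\mathrm{SDP}(Q^\sigma)\le\frac n{2T}.$$

Feasible matrices have unit diagonal and entries in $[-1,1]$. Hence, for every $\sigma$,
$$\mathrm{SDP}(C^\sigma)\le2\sum_{u\notin U'}d_u+\operatorname{tr}D[U']+6\Delta\,\mathrm{SDP}(Q^\sigma).$$
Take expectations, and use $\operatorname{tr}D[U']\le\operatorname{tr}D[U]$ together with (12) and (13). This yields
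$$V(C)\le\mathbb EF(x^{(T)})+\Big(\frac{14\ln(T+1)+4}T+3\sqrt{\beta_R}\Big)n.$$
The theorem follows because $\ln(T+1)\ge2$. ∎

**Proof of Proposition 2.** Write $F=\sum_uF_u$ with $F_u(x):=\sum_vC_{uv}\langle x_u,x_v\rangle$, so that $|F_u|\le d_u$. The value $F_u(x^{(t)})$ depends only on the input and the initial vectors in $\mathcal N_{t+1}(u)$.

Suppose this ball is a tree, and take $\chi$ from (2). Running the algorithm on $C^\sigma$ from the vectors $\chi_vx_v^{(0)}$ gives the same value of $F_u$ as running it on $C$ from $x^{(0)}$. The two initializations have the same law. By (1), the expected objectives for $C$ and $C^\sigma$ therefore differ by at most $2\sqrt{\beta_{t+1}}\,\bar sn$. The objective for $C^\sigma$ is at most $\mathrm{SDP}(C^\sigma)$. Averaging over $\sigma$ completes the proof. ∎

**Proof of Corollary 3.** Sign symmetry gives $\mathbb EV(C_n)=\mathbb E\,\mathrm{SDP}(C_n)$. Apply Theorem 1 conditionally on $C_n$ whenever there are at most $Mn$ edges. We have $\mathbb E\bar s\le s_*$ and
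$$\mathbb E\big[\bar s\sqrt{\beta_R}\big]\le s_*(\mathbb E\beta_R)^{1/2}\to0.$$
On the event that there are more than $Mn$ edges, use $V(C_n)-F\le2\bar sn$. By Cauchy–Schwarz, this event contributes $o(n)$. ∎

**Proof of Proposition 4.** The spectral measure $\mu_d$ at a vertex of the infinite $d$-regular tree has density
$$\frac{d\sqrt{\rho^2-a^2}}{2\pi(d^2-a^2)}\qquad\text{on }[-\rho,\rho]$$
(McKay, 1981). Let $\gamma_t^2:=\int(s+a)^{2t}d\mu_d(a)$. Closed walks in a tree have positive sign, so $(B^{2t})_{uu}=\gamma_t^2$ at every $t$-tree-like vertex $u$.

As $k\to\infty$, the Gram matrix of the initial vectors in a ball of fixed radius converges in probability to the identity. Hence $\|\sum_v(B^t)_{uv}x_v^{(0)}\|\to\gamma_t$ at every $t$-tree-like vertex. Induction on $t$ gives, at these vertices,
$$\Big\|x_u^{(t)}-\gamma_t^{-1}\sum_v(B^t)_{uv}x_v^{(0)}\Big\|\to0\quad\text{in probability}.$$
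The convergence is uniform in $u$ and in the signs, because there are only finitely many signed balls. At a $(T+1)$-tree-like vertex, $F_u(x^{(T)})$ therefore converges to $\gamma_T^{-2}(CB^{2T})_{uu}$. Since $|F_u|\le d$,
$$\lim_{n\to\infty}\frac1n\mathbb EF(x^{(T)})=\frac{\int a(s+a)^{2T}d\mu_d(a)}{\int(s+a)^{2T}d\mu_d(a)}.$$

What remains is the standard edge computation for spherical dynamics (Cugliandolo and Dean, 1995). Substitute $a=\rho-(s+\rho)b/(2T)$. The density vanishes like a square root at $\rho$, so Laplace's method shows that the ratio equals
$$\rho-\frac{s+\rho}{2T}\cdot\frac{\int_0^\infty b^{3/2}e^{-b}db}{\int_0^\infty b^{1/2}e^{-b}db}+o(1/T)=\rho-\frac{3(s+\rho)}{4T}+o(1/T).$$
Finally, apply Theorem 1 and Proposition 2, letting first $n\to\infty$ and then $T\to\infty$. This gives $\mathbb EV(C_n)/n\to\rho$. ∎

**Proof of Corollary 5.** By Friedman (2008), for fixed $d\ge3$ and $\varepsilon>0$, all eigenvalues of $A_n$ except the largest have absolute value at most $\rho+\varepsilon$ with probability tending to one. Since $\mathrm{SDP}(-A_n)\le n\lambda_{\max}(-A_n)\le dn$, we get
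$$\limsup_{n\to\infty}\frac1n\mathbb E\,\mathrm{SDP}(-A_n)\le\rho.$$
Random regular graphs satisfy $\mathbb E\beta_R\to0$ for every $R$, so Proposition 4 gives $\mathbb EV(-A_n)/n\to\rho$. Theorem 1 now yields the claim. ∎
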